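\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Optimal Mastermind Attacks on Sparse String Databases,
for All Alphabets and Database Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to constant factors, the number of nonadaptive Mastermind
queries needed to clone a database of $g$ strings of length $n$ over $c$ colors,
each within distance $d\ge2$ of a public reference string. The bound is tight in
all four parameters at once. It is achieved by an attack whose running time is
polynomial in $n$ and $c$ and nearly linear in $g$. The size of the database is
irrelevant for small alphabets, but for large alphabets it can change the cost
by an unbounded factor. We also show that adaptivity, which saves a logarithmic
factor in ordinary Mastermind, saves only a constant factor once the database
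has at least as many strings as colors.
\end{abstract}

\section{Introduction}
A database that reports how similar its records are to a client's string leaks
information with every answer, even if the comparison is cryptographically
protected. Its owner would like to know how many answers can be released before
the records can be copied. An attack gives only an upper bound on this number.
To know that a query budget prevents cloning, she also needs a lower bound.

We work in the model of Asuncion and Goodrich~\cite{AG}. Alice holds strings
${\cal X}=(X_1,\ldots,X_g)$ in $\{0,\ldots,c-1\}^n$, each differing from a public
string $R$ in at most $d$ positions. Bob submits a string $Q$ over the same
alphabet and learns, for every $i$, the \emph{score}
$|\{j: Q[j]=X_i[j]\}|$. His attack is \emph{nonadaptive} if he chooses all his
queries before seeing any score. It has \emph{error} $\delta$ if, for every such
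database, he outputs all of $\cal X$ with probability at least $1-\delta$. The
main theorem of~\cite{AG} is a nonadaptive attack with error $(c-1)/n$ that uses
\begin{equation}\label{eq:old}
\Theta\bigl(c\,(d\log n+\min\{d\log g,\ d^2\log(en/d)\})\bigr)
\end{equation}
queries.

\subsection{Our Contributions}
Throughout, logarithms are binary, $2\le d\le n$, $c\ge2$, $g\ge1$, and
$(nc)^{-2}\le\delta\le1/4$. Put $G=g/\delta$ and
\[
h(x)=\log(1+x)+x\log(1+1/x).
\]
This is the largest entropy of a nonnegative integer random variable with mean
$x$. We prove that the optimal number of nonadaptive queries is
$\Theta(A+B+C)$, where
\[
A=\frac{d\log(en/d)}{\log d},\qquad
B=\frac{d\log c}{h(d/c)},\qquad
C=\max_{1\le k\le d}\frac{\min\{\log G,\ k\log(n/d)\}}{h(k/c)}.
\]
Here $A$ is the cost of locating the differences from $R$, $B$ is the cost of
learning their colors, and $C$ is the cost of succeeding on all strings at once.
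Specifically, we show the following.
\begin{itemize}
\item For each fixed $\epsilon>0$, a nonadaptive attack achieves error $\delta$
with $O(A+B+C)$ queries, in time $g^{1+\epsilon}(nc)^{O(1)}$
(Theorem~\ref{thm:upper}).
\item Every nonadaptive attack with error $\delta$ needs $\Omega(A+B+C)$ queries.
For $\delta=1/4$ and $g\ge c$, so does every \emph{adaptive} attack
(Theorem~\ref{thm:lower}).
\end{itemize}
For every $g$, our bound is smaller than~\eqref{eq:old} by a factor
$\Omega(c\log(2d/c))$ when $c\le d$, and by a factor $\Omega(d)$ when $c\ge d$.

\section{Attack Scenarios}
The scenarios of~\cite{AG} are mitochondrial DNA, friendship lists, and product
ratings. Their alphabets are small, and we will see that the optimal cost is
then independent of the number of people in the database.

Other records have large alphabets. A position may hold a diagnosis code, a
location, or an allele of a highly variable gene, with a default value in most
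positions. Here $c$ can be comparable to $d$ or larger. A query then tends to
match few of a record's unusual entries, and a large database may contain
records that the queries leave ambiguous. The term $C$ measures this effect.

\section{Background and Related Work}
We review the special cases that are understood and the techniques we borrow.

\subsection{Mastermind}
Ordinary Mastermind is the case $g=1$, $d=n$. Extending work of Erd\H{o}s and
R\'enyi~\cite{ER} and Chv\'atal~\cite{Ch}, Doerr {\it et al.}~\cite{DDST} showed
that its nonadaptive complexity is $\Theta(n\log c/\log(2n/c))$ for $c\le n$.
Their upper bound uses random queries and does not come with an efficient
decoder. Jiang and Polyanskii~\cite{JP} found the leading constant for fixed $c$.
For $c>n$, Berger {\it et al.}~\cite{BCS} record the bounds $\Omega(n\log c)$ and
$O(c\log c)$. Adaptive play needs only $\Theta(n\log c/\log n+c)$ queries, by
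results of Martinsson and Su~\cite{MS} and Martinsson~\cite{Ma}. Thus adaptivity
saves a factor $\Theta(\log n)$ when $c=n$.

From~\cite{DDST} we take the use of a dummy color to simulate coin weighings and
the union bound over difference patterns. Our nonadaptive lower bound
$\Omega(B)$ is a version of their entropy argument.

\subsection{Related Query Models}
For $c=2$, our problem is coin weighing, or quantitative group testing. Grebinski
and Kucherov~\cite{GK} showed that $O(A)$ nonadaptive weighings suffice, without
an efficient decoder, and Bshouty~\cite{Bs} achieved this bound with an efficient
adaptive algorithm. Applying~\cite{GK} to each color separately gives an attack
with $O(cA)$ queries. For efficient nonadaptive methods, see Hahn-Klimroth and
M\"uller~\cite{HM} and the summary by Li {\it et al.}~\cite{LSLM}, which lists a
bound of order $A\log\log d$ due to Soleymani and Javidi.

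Goodrich~\cite{Go} introduced Mastermind attacks on a single private string.
Prabhu and Woodruff~\cite{PW} study several hidden strings, but their oracle
answers only for the string closest to the query. We know of no earlier tight
bound for cloning with general $n$, $c$, $d$, and $g$.

Hashing, voting, and repeatedly halving the residual error are standard in sparse
recovery~\cite{BIR,GLPS}. Obtaining weighted sums from unweighted ones underlies
the constructions of Lindstr\"om~\cite{Li} and Bshouty~\cite{Bs}. We do this with
a graph of large girth, in the manner of Gallager~\cite{Ga}, and an alternating
vector on a tree, similar to one used by Guruswami {\it et al.}~\cite{GMM}.

\section{An Optimal Data-Cloning Attack}
By renaming the colors in each position, we assume $R=0^n$. The \emph{support} of
a string is its set of nonzero positions. We write $[n]=\{1,\ldots,n\}$.

The function $h$ is increasing and concave, with $h(0^+)=0$. Hence $x/h(x)$ is
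nondecreasing. Also,
\[
h(x)=\Theta(x\log(2/x))\ \text{ for } x\le1,\qquad
h(x)=\Theta(\log(2x))\ \text{ for } x\ge2/3 .
\]
We often use the fact that a set of size $N\ge k$ has at most $(eN/k)^k$ subsets
of size at most $k$.

\subsection{Weighted Tests from Unweighted Tests}
Suppose we can measure the sum of any subset of some unknown numbers $x_j$. We
want the $K$ weighted sums $\sum_{j\in J_i}\alpha_jx_j$, where $J_1,\ldots,J_K$
are disjoint and the $\alpha_j$ are integers in $[0,2^w]$. Assume that $w\ge1$ is
an integer and $K\ge2^{10w+7}$.

We build a bipartite graph with $K$ \emph{checks} and $2K$ \emph{slots}, adding
one slot at a time. Each new slot is joined to three checks that have degree less
than $12$ and pairwise distances greater than $4w+2$. These can be picked
greedily. Indeed, more than $K/2$ checks have degree less than $12$, each choice
excludes at most $25^{2w+1}$ checks, and $K/2>2\cdot25^{2w+1}$. The final graph
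has no cycle of length at most $4w+4$. Let $L$ be its $2K\times K$ slot-by-check
incidence matrix.

Fix a slot $v$, with unit vector ${\bf e}_v$, and an integer $\alpha\in[0,2^w]$.
Define a vector $z$ on the checks by giving the value $(\alpha/3)(-1/2)^s$ to each
check at distance $2s+1$ from $v$, for $0\le s\le w$, and $0$ to all other checks.
Then $(Lz)_v=\alpha$. By the girth bound, a slot at distance $2s$ from $v$, where
$1\le s\le w+1$, has one neighbor at distance $2s-1$ and two at distance $2s+1$.
Its entry in $Lz$ is therefore $0$ if $s\le w$, and has absolute value at most
$1/3$ if $s=w+1$. All other entries of $Lz$ vanish. Round $z$ to a nearest integer
vector $\bar z$, and put
\[
f(v,\alpha)=\alpha{\bf e}_v-L\bar z .
\]
The entries of $f(v,\alpha)$ are integers of absolute value at most $1/3+3/2<2$,
so they lie in $\{-1,0,1\}$.

The column space of $L$ has dimension at most $K$. By Gaussian elimination, we find
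slots $v_1,\ldots,v_K$ whose unit vectors are independent modulo this space, and a
rational $K\times2K$ matrix $P$ with $PL=0$ and $P{\bf e}_{v_i}={\bf e}_i$. Thus
$Pf(v_i,\alpha)=\alpha{\bf e}_i$. Let $W$ be the matrix whose column $j$ is
$f(v_i,\alpha_j)$, for $j\in J_i$. Then $PWx$ is the vector of weighted sums that
we want, and each of the $2K$ entries of $Wx$ is a difference of two subset sums.
This proves the following.

\begin{lemma}\label{lem:weights}
If $K\ge2^{10w+7}$, then $K$ sums on disjoint sets of variables, with integer
weights in $[0,2^w]$, are linear functions of $4K$ subset sums of those variables.
The subsets and the linear functions can be found in polynomial time.
\end{lemma}

\subsection{Nonadaptive Group Testing with Colors}
An \emph{item} is a pair $(j,a)\in[n]\times[q]$, and $j$ is its position. A
\emph{word} assigns a value in $\{0,1,2\}$ to each item, with at most one nonzero
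value in each position. A \emph{test} is a set of items with at most one item in
each position, and its outcome is the sum of their values. We design tests that
let us improve any good approximation to an unknown word.

\paragraph{The tests.}
Given an integer $\kappa\ge q$, let
\[
\ell=\max\Bigl\{1,\Bigl\lfloor\tfrac1{61}\log(\kappa/q)\Bigr\rfloor\Bigr\},\qquad
K=\bigl\lceil2^{12}\kappa/(q\ell)\bigr\rceil .
\]
Choose weights $\alpha_1,\ldots,\alpha_\ell\in[2^{6\ell}]$ such that
$z\mapsto\sum_s\alpha_sz_s$ is injective on
$\{z\in\mathbb Z^\ell:\|z\|_1\le4\ell\}$. They can be chosen in order. Each nonzero
integer vector of $\ell_1$-norm at most $8\ell$ forbids at most one value of the
weight of its last nonzero coordinate, and there are at most
$2^\ell\binom{9\ell}{\ell}\le(18e)^\ell<2^{6\ell}$ such vectors. Finding the weights
and tabulating the inverse map takes time $2^{O(\ell)}=\kappa^{O(1)}$.

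A \emph{round} has $q$ groups, each consisting of $K$ blocks of $\ell$ cells.
Independently for each position, we send its $q$ items to the $q$ groups by a
uniformly random bijection. Each item then picks an independent, uniformly random
cell of its group. An item in the $s$th cell of a block gets weight $\alpha_s$, and
we measure the weighted sum of each block.

Every subset of the items in a group is a legal test. If $\ell=1$, each block
needs one test. If $\ell\ge2$, then $K\ge2^{12+61\ell}/\ell\ge2^{60\ell+7}$, so we
apply Lemma~\ref{lem:weights} to each group, with $w=6\ell$. In either case a round
uses at most
\begin{equation}\label{eq:round}
4qK=O\bigl(\kappa/\log(2\kappa/q)\bigr)
\end{equation}
tests. We use $T$ independent rounds.

\paragraph{Crowding.}
Fix an integer $k$ with $1\le k\le\kappa$. A set $F$ of items is
\emph{$k$-admissible} if it has at most $3k$ members, at most three in any position.
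An item $u$ is \emph{crowded by $F$} in a round if its cell contains a member of
$F\setminus\{u\}$, or its block contains more than $2\ell$ members of $F$. We call
$F$ \emph{bad} if there are at least $kT/4$ pairs $(u,\rho)$ such that $u\in F$ is
crowded by $F$ in round $\rho$.

Fix a $k$-admissible $F$, and in each round reveal the cells of its members one at a
time. Call a placement a \emph{hit} if its cell already holds a member of $F$, or its
block already holds at least $\ell$ members. At most $6k$ cells would give a hit. If
$b\le\min\{2,q-1\}$ earlier members share the position of the current item, then its
group is uniform among $q-b\ge q/3$ groups. So, given the past, a hit has probability
at most
\[
\frac{18k}{qK\ell}\le p:=\frac{18k}{2^{12}\kappa}.
\]
A block with $b>2\ell$ members has at least $b-\ell\ge b/2$ hits. In any other block,
a cell with $b\ge2$ members has at least $b-1\ge b/2$ hits. A bad set thus has at
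least $a=\lceil kT/8\rceil$ hits, and so
\begin{equation}\label{eq:bad}
\Pr(F\text{ is bad})\le\binom{3kT}{a}p^a\le(24ep)^a
\le\Bigl(\frac{k}{2\kappa}\Bigr)^{kT/8}.
\end{equation}

\paragraph{The halving step.}
Suppose we know the test outcomes for a word $x$, a set $S$ containing its nonzero
positions, and a word $y$, zero outside $S$, that differs from $x$ in at most $k$
positions. Let $r=x-y$. By linearity, we can compute the weighted sum of $r$ on each
block. We look this number up in our table to get a \emph{reading} for each cell of
the block, using zeros if it is absent. For each item $u\in S\times[q]$, let
$\hat r_u$ be the strict majority of the readings of its $T$ cells, or $0$ if there is
no majority. In each position of $S$, we replace $y$ by $y+\hat r$, provided that the
new values are legal for a word.

Let $D$ be the set of items on which $r$ is nonzero. It has at most $2k$ members, at
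most two in any position, and $|r_u|\le2$ for all $u$. If $u$ is not crowded by $D$ in
a round, then the cell sums of $r$ in its block have $\ell_1$-norm at most $4\ell$,
and the reading of its cell is $r_u$. So each position that is wrong after the step
contains an item crowded by $D$ in at least $T/2$ rounds.

Suppose at least $k/2$ positions are wrong after the step. Add to $D$ one such item
from each of $\lceil k/2\rceil$ of them. The resulting set $F\subseteq S\times[q]$ is
$k$-admissible. It is also bad, since an item crowded by $D$ is crowded by $F$. This
leads to the following.

\begin{theorem}\label{thm:halve}
Let $\kappa=\max\{k,q\}$, $\eta\ge k\log(2\kappa/k)$, and
$T=\lceil8\eta/(k\log(2\kappa/k))\rceil$. Then $T$ rounds use $O(\eta/h(k/q))$ tests.
Fix $S_1,\ldots,S_g\subseteq[n]$, and suppose that at most $N$ sets are
$k$-admissible and contained in some $S_i\times[q]$. With probability at least
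$1-N2^{-\eta}$, the following holds for all $i$ and all words $x,y$ that are zero
outside $S_i$ and differ in at most $k$ positions: the halving step with $S=S_i$
returns a word differing from $x$ in fewer than $k/2$ positions.
\end{theorem}
\begin{proof}
By~\eqref{eq:bad}, with the stated probability none of these admissible sets is bad,
and the argument above then applies to all $i$, $x$, and $y$. By~\eqref{eq:round}, the
number of tests is $O(\eta/\log(2k/q))$ if $k\ge q$, and $O(\eta q/(k\log(2q/k)))$ if
$k\le q$. Both are $O(\eta/h(k/q))$.
\end{proof}

Since the guarantee covers all $y$ at once, $y$ may depend on the tests.

\subsection{From Group Testing to Cloning}
Let $\Lambda=\{\lfloor d/2^s\rfloor:0\le s\le\lfloor\log d\rfloor\}$ be the set of
\emph{scales}. A successful halving step at one scale brings the number of wrong
positions down to at most the next scale, and at scale $1$ it leaves none. For
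$1\le k\le d$, define
\[
\phi(k)=k\log(edc/k),\qquad \mu(k)=\min\{\log G,\ k\log(n/d)\}.
\]
The function $\phi$ is increasing, and $\phi(k)\ge\max\{k,\log(dc)\}$. We will need
\begin{equation}\label{eq:phi}
\max_{1\le k\le d}\frac{\phi(k)}{h(k/c)}=O(B),\qquad
\sum_{k\in\Lambda,\ k\ge c}\frac{\phi(k)}{h(k/c)}=O(B).
\end{equation}
To prove this, write $\theta=1+\log(d/k)$. For $k\ge c$, we have
$\log(edc/k)=O(\theta\log c)$ and $\log(2d/c)\le\theta\log(2k/c)$. Hence
$\phi(k)/h(k/c)=O(\theta^22^{-\theta}B)$. The values of $\theta$ at different scales
are at least $1$ apart, so these terms sum to $O(B)$. For $k\le k_1:=\min\{c,d\}$, we
have
\[
\phi(k)/h(k/c)\le\log(edc)\,k_1/h(k_1/c).
\]
If $d\le c$, this is $O(B)$ directly. If $d>c$, it is
$O(c\log c\cdot\log(2d/c))$, which is $O(B)$ because $\log^2(2d/c)=O(d/c)$. This
proves~\eqref{eq:phi}. Taking $k=1$ also shows that $c=O(B)$.

Fix $\epsilon\in(0,1]$. Bob submits three batches of queries, all at once, and decodes
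them in order.

\paragraph{Finding the supports.}
Take $q=1$, and associate with a string $X$ the word
\[
x_j={\bf 1}\{X[j]\ne0\}+{\bf 1}\{X[j]=1\},
\]
which has the same support as $X$. For $J\subseteq[n]$, consider the query that is $1$
on $J$ and $0$ elsewhere. Its score minus the score of $R$ is $\sum_{j\in J}x_j-|J|$.
So, with one extra query for $R$, Bob can perform each test with a single query.

For each scale $k$, he applies Theorem~\ref{thm:halve} with every $S_i$ equal to $[n]$.
A $k$-admissible set is a union of three sets of size at most $k$, so we may take
$N=(en/k)^{3k}$. We set $\eta=\log(2^{k+2}N/\delta)$. Bob starts from $y=0$ and runs
through the scales in decreasing order. This recovers the support of every string,
except with probability at most $\sum_{k\ge1}\delta2^{-k-2}=\delta/4$.

Since $\log(1/\delta)\le2\log(nc)\le2k\log(enc/k)$, scale $k$ costs
\[
O\Bigl(\frac{k\log(enc/k)}{\log(2k)}\Bigr)
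=O\Bigl(\theta^22^{-\theta}\,\frac{d\log(enc/d)}{\log d}\Bigr)
\]
queries. The total is $O(A+d\log c/\log d)$, which is $O(A+B)$ because
$h(d/c)=O(\log d)$. If $c=2$, the attack is complete, so assume $c\ge3$.

\paragraph{Finding most of the colors.}
From now on, $q=c-1$ and $S_i$ is the support of $X_i$. Associate with $X_i$ the word
$x_{(j,a)}={\bf 1}\{X_i[j]=a\}$. To perform a test $\{(j,a_j):j\in J\}$, Bob asks the
query that is $a_j$ at each $j\in J$ and $0$ elsewhere. Its score is the test outcome
plus $|[n]\setminus(J\cup S_i)|$. He can subtract the second term once he has decoded
the first batch.

In this batch he uses only the scales with $\phi(k)>\epsilon\log G$. For each of them,
he applies Theorem~\ref{thm:halve} with
\[
N=g\,2^{3\phi(k)},\qquad \eta=3\phi(k)+\log G+k+2=O(\phi(k)/\epsilon).
\]
The total failure probability is again at most $\delta/4$. Scale $k$ needs
$O(\phi(k)/h(k/c))$ queries, as $\epsilon$ is fixed and $h(k/q)\ge h(k/c)$. All scales
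$k\le q$ have the same parameter $\kappa=q$, so we let them use initial segments of a
single sequence of rounds. Their joint cost is then the largest of their individual
costs. By~\eqref{eq:phi}, the batch has $O(B)$ queries.

Bob again starts from $y=0$ and takes the scales in decreasing order. If every scale is
used, he obtains $X_i$ and is done. Otherwise, let $k_0$ be the largest unused scale.
His final word is wrong in at most $k_0$ positions. In each position of $S_i$, he
chooses the color of the word's nonzero item, or color $1$ if there is none. This gives
a string with support $S_i$ within distance $k_0$ of $X_i$. He lists all strings with
support $S_i$ within distance $k_0$ of it. The list contains $X_i$, and its length is
at most $2^{\phi(k_0)}\le G^\epsilon$.

\paragraph{Selecting from the lists.}
The last batch consists of $T'$ independent repetitions of the following $2q$ queries.
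In the first $q$, each position independently runs through the colors of $[q]$ in a
uniformly random order. In the other $q$, all entries are independent and uniform in
$[q]$.

Let $X$ and $Y$ have the same support and differ on a set $\Delta$ of $k\ge1$ positions.
We bound the probability that they get equal scores throughout one repetition.

If $k\le2q/3$, consider the first $q$ queries. Condition on which of them matches $X$
at each $j\in\Delta$. This singles out at most $k$ queries. For the scores to agree,
the query matching $Y$ at each $j\in\Delta$ must be one of these. The probability of
this is at most $((k-1)/(q-1))^k\le(k/q)^k$.

If $k>2q/3$, consider one of the other $q$ queries. The difference between the two
scores is a sum of $Z$ independent random signs, where $Z$ is binomial with parameters
$k$ and $2/q$. It vanishes with probability at most
\[
E\bigl[(Z+1)^{-1/2}\bigr]\le\bigl(E[(Z+1)^{-1}]\bigr)^{1/2}\le(q/2k)^{1/2}.
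\]
So all $q$ of these queries give equal scores with probability at most $(q/2k)^{q/2}$.

In both cases the bound is at most $2^{-\beta qh(k/q)}\le2^{-\beta qh(k/c)}$, for an
absolute constant $\beta>0$. Whether the scores agree depends only on the queries and
the \emph{pattern} $(\Delta,X|_\Delta,Y|_\Delta)$. As $X$ ranges over the database, the
number of patterns with $|\Delta|=k$ is at most
\[
c^{2k}\min\Bigl\{g\binom dk,\binom nk\Bigr\}
\le2^{2\phi(k)}\min\{g,(n/d)^k\}
\le\delta\,2^{4\phi(k)+3\mu(k)} .
\]
The last step uses $g/\delta=G$ and $1/\delta\le(n/d)^{2k}2^{2\phi(k)}$. Let $T'$ be the
least integer such that
\[
\beta qT'h(k/c)\ge4\phi(k)+3\mu(k)+k+2\qquad\text{for all }1\le k\le d .
\]
Except with probability at most $\delta/4$, each $X_i$ is then the only string with
support $S_i$ that fits its scores, and Bob finds it by scanning his list.
By~\eqref{eq:phi}, this batch has $2qT'=O(c+B+C)=O(B+C)$ queries.

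The total number of queries is polynomial in $n$ and $c$, as is the time needed to
construct them. Decoding takes time $G^\epsilon(nc)^{O(1)}$ per string, and
$G\le g(nc)^2$. We have proved our main upper bound.

\begin{theorem}\label{thm:upper}
Fix $\epsilon>0$. For all $2\le d\le n$, $c\ge2$, $g\ge1$, and
$(nc)^{-2}\le\delta\le1/4$, there is a nonadaptive cloning attack with error $\delta$
that uses $O(A+B+C)$ queries. Constructing the queries and decoding the whole database
take time $g^{1+\epsilon}(nc)^{O(1)}$.
\end{theorem}

\section{Limits of Data-Cloning Attacks}
Consider an attack with error $\delta$ that makes $m$ queries. For any distribution on
databases, we can fix Bob's random choices so that he still succeeds with probability
at least $1-\delta\ge3/4$. We do so in each argument below. Strings that we do not
mention are set to $R$. We will use the bound
\begin{equation}\label{eq:count}
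\bigl|\{z\in\mathbb Z_{\ge0}^{\,t}:\ \|z\|_1\le s\}\bigr|
=\binom{t+\lfloor s\rfloor}{t}\le2^{\,t\,h(s/t)} .
\end{equation}

\subsection{The Cost of Positions and Colors}
Let $X_1$ be uniform among the 0-1 strings with at most $d$ ones. There are at least
$\max\{2^d,(n/d)^d\}\ge(2n/d)^{d/2}$ of these, and each query has at most $2d+1$
possible answers. Thus $(2d+1)^m\ge\frac34(2n/d)^{d/2}$. So $m=\Omega(A)$, even for an
adaptive attack.

Next, let $X_1$ be uniform among the $c^d$ strings that vanish outside $[d]$. Bob knows
the contribution of the other positions, so we count only matches in $[d]$. For a
nonadaptive attack, the sum of the $m$ scores has mean $md/c$. By Markov's inequality,
with probability at least $1/2$ the attack succeeds and this sum is at most $4md/c$.
Strings that are decoded correctly have distinct score vectors, so~\eqref{eq:count}
gives
\[
c^d/2\le2^{m\,h(4d/c)}\le2^{4m\,h(d/c)} .
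\]
Hence $m\ge B/8$.

For an adaptive attack with $g\ge c$, we use $c$ strings that vanish outside $[d]$.
Independently for each $j\in[d]$, let $(X_1[j],\ldots,X_c[j])$ be a uniformly random
permutation of the colors. Whatever Bob asks, the $c$ scores on $[d]$ sum to exactly
$d$. So each query has at most $2^{c\,h(d/c)}$ possible answers, while there are
$(c!)^d\ge c^{cd/2}$ databases. Thus $2^{mc\,h(d/c)}\ge\frac34c^{cd/2}$, and again
$m=\Omega(B)$.

\subsection{The Cost of Many Strings}
Suppose that the attack is nonadaptive, or that $g\ge c$ and $\delta=1/4$. Let $k$
attain the maximum in the definition of $C$, and put $\lambda=\mu(k)/k$. If
$\lambda<16\log c$, then $C\le16B$ by the monotonicity of $x/h(x)$, and we already have
$m=\Omega(C)$. So assume $\lambda\ge16\log c$, and set
\[
k'=\max\{1,\lfloor k/2\rfloor\},\qquad n'=k'\lfloor2^{\lambda/4}\rfloor .
\]
Then $k/3\le k'\le k$, $2k'\le d$, and $16k'\le n'\le n$. Let $\cal B$ be the set of
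strings that vanish outside $[n']$ and have at most $2k'$ nonzero entries. Since
$2c\le2^{\lambda/8}$ and $\log G\ge\lambda k\ge16$,
\[
|{\cal B}|\le\Bigl(\frac{en'c}{2k'}\Bigr)^{2k'}\le2^{3\lambda k/4}\le G^{3/4}\le G/16 .
\]

We claim that some set of $m$ queries \emph{separates} $\cal B$, that is, gives distinct
score vectors to its members. Suppose not. In the nonadaptive case, draw the $g$ strings
independently and uniformly from $\cal B$. Each has at most $|{\cal B}|-1$ possible
score vectors, so Bob succeeds with probability at most
\[
(1-1/|{\cal B}|)^g\le e^{-16\delta}<1-\delta .
\]
In the adaptive case, $G=4g$, so $|{\cal B}|\le g$. Let the database begin with all
members of $\cal B$ in a uniformly random order. In any run, two members get the same
scores on all the queries asked, and exchanging them leaves the entire transcript
unchanged. Every transcript thus arises from at least two equally likely databases, and
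Bob succeeds with probability at most $1/2$. Both cases are contradictions, which proves
the claim.

Take $m$ queries that separate $\cal B$. For each $j\in[n']$, let $a_j\ne b_j$ be the two
colors that they use least often in position $j$. Let $u_j,v_j\in\{0,1\}^m$ indicate the
queries using these colors there, so that $\|u_j\|_1+\|v_j\|_1\le2m/c$. Map each
$k'$-element set $S\subseteq[n']$ to
\[
\Bigl(\sum_{j\in S}u_j,\ \sum_{j\in S}v_j\Bigr)\in\mathbb Z_{\ge0}^{2m}.
\]
This map is injective. To see this, suppose that $S\ne S'$ have the same image. Let $X$
equal $a_j$ on $S\setminus S'$, $b_j$ on $S'\setminus S$, and $0$ elsewhere. Define $Y$
in the same way with $a_j$ and $b_j$ exchanged. These are distinct members of $\cal B$,
yet their score vectors differ by
\[
\sum_{j\in S}(u_j-v_j)-\sum_{j\in S'}(u_j-v_j)=0 .
\]
Every image has $\ell_1$-norm at most $2mk'/c$. So~\eqref{eq:count} gives
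\[
2m\,h(k'/c)\ge\log\binom{n'}{k'}\ge k'\log\lfloor2^{\lambda/4}\rfloor\ge k'\lambda/8 .
\]
Hence $m\ge k\lambda/(48h(k/c))=C/48$. Together, the bounds of this section give the
following.

\begin{theorem}\label{thm:lower}
For all $2\le d\le n$, $c\ge2$, $g\ge1$, and $(nc)^{-2}\le\delta\le1/4$, every
nonadaptive cloning attack with error $\delta$ uses $\Omega(A+B+C)$ queries, regardless
of its running time. If $g\ge c$ and $\delta=1/4$, the same holds for every adaptive
attack.
\end{theorem}

\section{Case Studies}
We now evaluate the optimal number of nonadaptive queries in four settings, with
$\delta=1/4$.

\paragraph{Very large databases.}
We always have $C\le d\log(n/d)/h(d/c)$, with equality when $g\ge(n/d)^d$. For such $g$,
the optimal cost is
\begin{equation}\label{eq:all}
\Theta\Bigl(\frac{d\log(nc/d)}{h(d/c)}\Bigr).
\end{equation}
This expression bounds the cost for every $g$, which gives the comparison
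with~\eqref{eq:old} stated in the introduction. The database may contain every string
within distance $d$ of $R$, so~\eqref{eq:all} is also the least number of queries that
separate this Hamming ball. For $d=n\le c$, it is $\Theta(c\log c/\log(2c/n))$. This
closes the gap in Problem~4 of~\cite{BCS} for the game with repeated colors.

\paragraph{Small alphabets.}
If $c$ is bounded, or $c\le d^{1-\gamma}$ for a fixed $\gamma>0$, then
$h(d/c)=\Theta(\log d)$. The optimal cost is $\Theta(d\log(nc/d)/\log d)$ for every $g$.
Cloning the whole database then costs only a constant factor more than cloning one
record.

\paragraph{Two differences.}
For $d=2$, the optimal cost is
\[
\Theta\Bigl(\log n+c+\frac{c\log\min\{g,n\}}{\log c}\Bigr).
\]
The last term grows logarithmically with the number of records until there are about
$n$ of them, and then stops growing.

\paragraph{As many colors as differences.}
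Let $c=d$, $n\ge2^c$, and $g=n^s$ for an integer $s$ with $1\le s\le c$. The maximum in
$C$ is attained, up to a constant factor, at $k=s$, and the optimal cost is
$\Theta(c\log n/\log(2c/s))$. Here the cost keeps rising long after $g$ passes $n$, by
a total factor of $\Theta(\log c)$.

\section{Conclusion}
Cloning a sparse string database takes $\Theta(A+B+C)$ nonadaptive Mastermind queries.
A polynomial-time attack meets this bound, and at constant error adaptivity cannot beat
it once $g\ge c$.

Our constants are large, and we make no claim that the attack outperforms that
of~\cite{AG} on its data sets. Our bounds concern exact cloning from numerical scores,
so they do not cover partial disclosure or one-bit responses. It remains to determine
the adaptive complexity for all $g<c$, and to decide whether the factor $g^\epsilon$ can
be removed from the running time.

\end{document}
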